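# FRUGAL MECHANISM DESIGN FOR MULTI-BUDGETED SPANNING TREES AND MATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truthful approximation schemes are known for buying a spanning tree, subject to length budgets, from agents with private costs and lengths. We ask how much such mechanisms have to *pay*. We consider bases of a matroid of rank $r$ under $k$ upper budgets, and compare the total payment with the cost of the cheapest two disjoint feasible bases. Without budgets the ratio is at most 1. With budgets, the known schemes have ratio $\Omega(r)$.

We show that a small budget violation removes the dependence on $r$. For fixed $k$ and $\varepsilon$ we give a deterministic truthful polynomial-time mechanism whose basis costs at most the optimum, violates each budget by a factor at most $1+\varepsilon$, and has ratio $O(\min\{r,k/\varepsilon\})$. For $\varepsilon<1$ this is optimal up to a constant factor, even among randomized mechanisms with unlimited running time. For $k\ge2$ it is optimal among all truthful mechanisms with this violation, and for $k=1$ among those that approximate the cost within a constant.

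For a single budget that may not be violated, we show that the optimal ratio is $\Theta(\sqrt r)$, provided that the buyer may hire spare elements in addition to a feasible basis. It is attained deterministically in polynomial time.

**Key words.** algorithmic mechanism design, frugality, multi-objective optimization, matroids, monotone algorithms

## 1. Introduction.

Let $M$ be a loopless matroid of rank $r$ on a set $\mathcal U$ of $m$ elements, given by an independence oracle. Each element $e$ has a rational cost $c(e)>0$ and rational lengths $\ell_1(e),\dots,\ell_k(e)\ge0$. We are also given budgets $B_1,\dots,B_k>0$. A basis $S$ is *$\varepsilon$-feasible* if $\ell_i(S)\le(1+\varepsilon)B_i$ for all $i$, and *feasible* if this holds with $\varepsilon=0$. Let $OPT$ be the least cost of a feasible basis. For graphic matroids and $k=1$ this is the budgeted minimum spanning tree problem (BMST), where lengths may represent link delays.

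We use the model of Grandoni, Krysta, Leonardi, and Ventre [12]. Each element belongs to a selfish agent, who privately knows its cost and lengths. She may misreport the cost and overstate the lengths, but she cannot deliver lengths below the true ones. The mechanisms of [12] are truthful and come within $1+\varepsilon$ of $OPT$.

The buyer, however, spends the payments rather than the costs, and [12] does not bound them. Without budgets there is no reason for concern, since matroids are the standard example on which the VCG mechanism does not overpay [21]. We ask whether this survives the addition of budgets.

Bounding payments requires some competition. Let
$$\beta=\min\{c(T_1)+c(T_2): T_1,T_2\text{ disjoint feasible bases}\}.$$
The *overpayment ratio* of a mechanism is the supremum of its total (expected) payment divided by $\beta$, over the instances with $\beta<\infty$. For $k=0$, VCG has ratio at most 1.

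### 1.1. Related Work.

Archer and Tardos [1] showed that truthful path auctions can pay far more than the cost of a disjoint alternative. Elkind, Sahai, and Steiglitz [11] extended this to all truthful mechanisms. Talwar [21] characterized the set systems on which VCG never overpays, and Cary et al. [5] studied the purchase of several disjoint bases.

Karlin, Kempe, and Tamir [16] and Elkind, Goldberg, and Goldberg [10] introduced equilibrium benchmarks. For these, spectral mechanisms are optimal or nearly so for vertex covers, flows, and cuts [7, 17]. The equilibrium benchmarks are at most $\beta$, so our lower bounds apply to them as well. Our upper bounds are claimed for $\beta$ only. In all of these works feasibility is public, whereas here it depends on the reports.

Without incentives, BMST has a PTAS [19] and an EPTAS based on matroid intersection [15]. With one budget, general matroids admit an EPTAS [9] but no FPTAS [8]. For constant $k$, an $\varepsilon$-feasible basis of cost at most $OPT$ can be found in polynomial time [13].

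With incentives, [12] builds on [3, 18] and gives a truthful PTAS for BMST, randomized unless lengths are integral. It also gives a truthful multi-criteria FPTAS for problems with a pseudo-polynomial exact algorithm. We know of no earlier analysis of payments for budgeted matroids.

### 1.2. Our contributions.

**Soft Budgets.** Our main result matches the guarantees of [13] truthfully and also controls the payments.

THEOREM 1.1. *Fix $k\ge1$ and $\varepsilon\in(0,1]$. There is a deterministic truthful polynomial-time mechanism that, whenever a feasible basis exists, selects an $\varepsilon$-feasible basis $S$ with $c(S)\le OPT$. Its payments satisfy, for every feasible basis $T$,*
$$\sum_{f\in S\setminus T}p_f\ \le\ \min\{23k/\varepsilon,\,3r\}\cdot c(T).\tag{1.1}$$
*Hence its overpayment ratio is at most $\min\{23k/\varepsilon,3r\}$. For spanning trees the running time can be made polynomial also in $1/\varepsilon$, with $c(S)\le(1+\varepsilon)OPT$ in place of $c(S)\le OPT$.*

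Inequality (1.1) is useful even when $\beta=\infty$. If a random feasible basis $T$ avoids each element with probability at least $\gamma$, then the total payment is $O(k/(\varepsilon\gamma))\cdot E[c(T)]$.

Merely enlarging the budgets would not give this result. The selected basis could lie on the new boundary, where each of many short elements is again expensive to replace. We instead sell the extra budget at a price proportional to the scale of the optimum. Any element can then replace any other at a known surcharge, and a matroid counting argument bounds the payments.

**Lower Bounds.** The dependence on both $k$ and $\varepsilon$ is optimal.

THEOREM 1.2. *Let $0\le\varepsilon<1$ and $r\ge2$, and let $n$ be the largest integer with $n\le r-1$ and $n\varepsilon<1$. Consider a mechanism that is truthful and individually rational in expectation, and that hires a set containing an $\varepsilon$-feasible basis whenever a feasible basis exists. Even on graphic matroids of rank $r$ with public lengths, its overpayment ratio is at least:*

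*(i) $\frac12\min\{r,\,1+\lfloor k/2\rfloor n\}$, if $k\ge2$;*

*(ii) $\frac12\sqrt n$, if $k=1$;*

*(iii) $n/(4\alpha)$, if $k=1$ and the expected cost of the hired set is always at most $\alpha\cdot OPT$.*

For $\varepsilon>0$ we have $n\ge\min\{r-1,1/(2\varepsilon)\}$. So (i), and (iii) with constant $\alpha$, match Theorem 1.1. With $\varepsilon=0$, part (iii) shows that every truthful PTAS for BMST has ratio $\Omega(r)$. The multi-criteria FPTAS of [12] has ratio $\Omega(r)$ too, although it may violate the budget (Remark 4.2).

**A Single Strict Budget.** With two strict budgets, ratio $\Omega(r)$ is unavoidable by (i). One strict budget behaves differently.

THEOREM 1.3. *Let $k=1$. There is a deterministic truthful polynomial-time mechanism that hires a set containing a feasible basis whenever one exists, and has overpayment ratio at most $24\lceil\sqrt r\rceil+32$.*

This is optimal up to a constant by (ii). Hiring a superset of a solution is customary in the frugality literature (e.g., for flows and cuts in [17]), and Theorem 1.2 allows it. It is not allowed in [12], and we leave open whether Theorem 1.3 holds when exactly one basis must be hired. We also leave open whether (ii) is tight for $\varepsilon\gg1/r$.

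## 2. Preliminaries and Notation.

We scale the lengths so that every $B_i=1$, and write $|\ell|(e)=\sum_i\ell_i(e)$. An agent's utility is her payment, minus her true cost if she is hired. It is $-\infty$ if she is hired after understating a length.

An agent *improves* her report by lowering her cost or lengths. An algorithm is *monotone* if a hired agent remains hired when she alone improves her report. The *critical value* $p_f$ of a hired agent $f$ is the supremum of the costs with which she would be hired, all other reported data being fixed.

LEMMA 2.1 ([3, 18]). *A monotone algorithm that pays critical values to hired agents, and zero to the others, is truthful and individually rational.*

An agent who belongs to every feasible basis may have an infinite critical value. As usual, her payment is then truncated at a public upper bound on costs. This does not occur when $\beta<\infty$.

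We number the elements, and break ties between bases in favor of the smaller value of $\sum_{e\in S}2^{\mathrm{index}(e)}$. We use the following standard facts [20].

- **(F1)** If $S$ is a basis, $e\in S$, and $e$ is spanned by a set $A\not\ni e$, then $S-e+g$ is a basis for some $g\in A$.
- **(F2)** Order the elements by some weight, with ties broken by index. The *greedy set* $G(A)$ consists of the elements of $A$ not spanned by earlier elements of $A$. It is a maximal independent subset of $A$ of minimum weight. If $A\subseteq A'$, then $G(A')\cap A\subseteq G(A)$ and $|G(A)\setminus G(A')|\le|A'\setminus A|$.
- **(F3)** For bases $X,Y$ and $f\in X\setminus Y$, there is $g\in Y\setminus X$ such that $X-f+g$ and $Y-g+f$ are both bases [4].
- **(F4)** A minimum-weight common independent set of prescribed size in two matroids can be found in polynomial time. Independence in a union of two matroids, or in a transversal matroid, can be tested in polynomial time.

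## 3. Soft Budgets and Frugal Multi-Criteria Schemes.

A *penalty* is a function $\pi\ge0$ on bases with the following properties.

- **(P1)** $\pi(S)$ depends only on the lengths of the elements of $S$, and is nondecreasing in them.
- **(P2)** $\pi(T)=0$ for every feasible $T$.
- **(P3)** $\ell_i(S)\le1+\varepsilon/2+\pi(S)$ for all $i$.
- **(P4)** $\pi(S-f+g)\le\pi(S)+|\ell|(g)$ whenever $S$ and $S-f+g$ are bases.

We first analyze the mechanism for an arbitrary penalty. Section 3.3 gives penalties for which it runs in polynomial time.

### 3.1. Algorithm.

Algorithm `soft` is given in Figure 1. It has a parameter $\eta\in\{0,\varepsilon/4\}$. A *stage* is a number $P=2^j$ with $j\in\mathbb Z$. Let $c_P(e)$ be $c(e)$ rounded up to a multiple of $\eta P/r$, with $c_P=c$ if $\eta=0$.

> **`soft`**
>
> **S1:** The *score* of a basis $S$ at stage $P$ is $V_P(S)=c_P(S)+\frac{2P}{\varepsilon}\pi(S)$. Call $S$ *accepted* at stage $P$ if $V_P(S)\le P$.
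>
> **S2:** Find the smallest stage at which some basis is accepted, and return the basis of least score at that stage. If there is no such stage, hire nobody.
>
> FIG. 1. *Algorithm* `soft`.

### 3.2. Analysis.

LEMMA 3.1. *Algorithm* `soft` *is monotone.*

*Proof.* Suppose that $S\ni f$ is returned at stage $P$, and that $f$ improves her report. By (P1), bases avoiding $f$ keep their scores, and the score of $S$ does not increase. So the new final stage $P'$ is at most $P$. If $P'<P$, no basis avoiding $f$ is accepted at $P'$. If $P'=P$, then $S$ still beats every basis avoiding $f$. In both cases the output contains $f$. □

LEMMA 3.2. *Let $T$ be feasible. Algorithm* `soft` *stops at a stage $P<3c(T)$ and returns an $\varepsilon$-feasible basis $S$ with $c(S)\le(1+3\eta)c(T)$.*

*Proof.* By (P2), $V_P(T)\le c(T)+\eta P$ at every stage. So $T$ is accepted once $P\ge\frac43c(T)$, and the final stage is below $\frac83c(T)$. At that stage, $c(S)\le V_P(S)\le V_P(T)\le(1+3\eta)c(T)$. Acceptance gives $\pi(S)\le\varepsilon/2$, so $S$ is $\varepsilon$-feasible by (P3). □

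When an agent raises her cost, the stage and the whole output may change. The next proof therefore extracts a property of the agent that does not refer to the new output.

LEMMA 3.3. *The critical values of* `soft` *satisfy (1.1).*

*Proof.* Let $C=c(T)$ and define, from the actual reports,
$$w(e)=c(e)+\frac Cr+\frac{6C}{\varepsilon}|\ell|(e).$$
Let $f\in S\setminus T$. Suppose that $f$ is hired when she reports cost $x$, with output $S'$ at stage $P'$. Her report does not affect $T$, so Lemma 3.2 gives $x\le P'<3C$. Summing over at most $r$ agents proves the bound $3rC$.

Now let $g\ne f$ be such that $S'-f+g$ is a basis. By the optimality of $S'$ and (P4),
$$0\le V_{P'}(S'-f+g)-V_{P'}(S')\le c(g)+\frac{\eta P'}r-x+\frac{2P'}\varepsilon|\ell|(g)\le w(g)-x.$$
By (F1), $f$ is not spanned by $\{g\neq f:w(g)<x\}$.

For $u>0$, let $E_u=\{e:w(e)\le u\}$ and $Z_u=\{f\in S\setminus T:p_f>u\}$. We have shown that no $f\in Z_u$ is spanned by $E_u-f$. So the elements of $Z_u\cap E_u$ are coloops of the restriction of $M$ to $E_u$, and they lie outside $T$. Adding them to $T\cap E_u$ gives an independent set, whence $|Z_u\cap E_u|\le|T\setminus E_u|$. Therefore
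$$|Z_u|\le|T\setminus E_u|+|S\setminus E_u|.$$
Integrating over $u$ yields
$$\sum_{f\in S\setminus T}p_f\le w(T)+w(S).$$
Feasibility of $T$ gives $w(T)\le2C+6kC/\varepsilon$. Lemma 3.2 gives $c(S)\le2C$ and $|\ell|(S)\le2k$, so $w(S)\le3C+12kC/\varepsilon$. The sum is at most $23kC/\varepsilon$. □

### 3.3. Efficient Penalties.

A *slot system* is a multiset of vectors in $\mathbb Q_{\ge0}^k$, called slots, whose sum is at most $1+\varepsilon/2$ in each coordinate. A set $Q$ *fits* the system if its elements can be assigned to distinct slots that dominate their length vectors. The next lemma is a vector version of [14, Lemma 3.3], which uses the enumeration technique of Chekuri and Khanna [6].

LEMMA 3.4. *For fixed $k$ and $\varepsilon$ one can list, in polynomial time and independently of the reports, a family $\Sigma$ of slot systems such that every feasible basis fits one of them.*

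*Proof.* Let $h=\lceil\log_2r\rceil$ and $D=\lceil12k/\varepsilon\rceil$. A *shape* is a pair $(a,z)$ with $a\in\{1,\frac12,\dots,2^{-h}\}$ and $z\in\{0,\dots,D\}^k$. It represents the vector $az/D$. There are $N=(h+1)(D+1)^k$ shapes. Put $u=\varepsilon/(4N)$.

For every nonnegative integer vector $y$ indexed by shapes with $\sum y_{a,z}\le N(D+1)$, take $\lfloor y_{a,z}u/a\rfloor$ slots of each shape $(a,z)$. Put this multiset in $\Sigma$ if it is a slot system. The number of vectors $y$ is $\binom{N(D+2)}N\le(3(D+2))^N$, which is polynomial in $r$. Each multiset has $O(kr/\varepsilon)$ slots.

Let $T$ be feasible. For $e\in T$, let $a(e)$ be the least available value of $a$ that is at least $\max_i\ell_i(e)$. Then $\sum_{e\in T}a(e)\le2k+1\le3k$. Round the lengths of $e$ up to multiples of $a(e)/D$, which assigns a shape to $e$. This adds at most $3k/D\le\varepsilon/4$ to each total length.

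If $n_{a,z}$ elements have shape $(a,z)$, set $y_{a,z}=\lceil n_{a,z}a/u\rceil$. Then $\sum y_{a,z}\le3k/u+N\le N(D+1)$. The number of slots of shape $(a,z)$ lies between $n_{a,z}$ and $n_{a,z}+u/a$. The surplus slots add at most $Nu=\varepsilon/4$ to each coordinate. So this multiset is in $\Sigma$, and $T$ fits it. □

LEMMA 3.5. *For fixed $k$ and $\varepsilon$, there is a penalty for which* `soft` *with $\eta=0$, including its payments, runs in polynomial time. For graphic matroids and fixed $k$, there is a penalty for which the running time with $\eta=\varepsilon/4$ is polynomial also in $1/\varepsilon$.*

*Proof.* For general matroids let
$$\pi(S)=\min\{|\ell|(S\setminus Q):Q\subseteq S\text{ fits some }\sigma\in\Sigma\}.$$
Properties (P1)–(P3) follow from the definitions and Lemma 3.4. For (P4), use $Q-f$ in place of $Q$.

To minimize $V_P$, treat each $\sigma\in\Sigma$ separately. Replace each element $e$ of $M$ by two parallel copies, of weights $c(e)$ and $c(e)+\frac{2P}\varepsilon|\ell|(e)$. Define a second matroid in which the first copies must fit $\sigma$ and the second copies are unrestricted. It is the direct sum of a transversal matroid and a free matroid. By (F4) we find a minimum-weight common independent set of size $r$, using the tie-breaking values as secondary weights.

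For graphic matroids, round the lengths down to multiples of $\varepsilon/(2r)$, obtaining $\hat\ell_i$. Let $\pi(S)=\sum_i\max\{0,\hat\ell_i(S)-1\}$, which satisfies (P1)–(P4). At stage $P$, edges of cost above $P$ or with a length above 2 lie in no accepted tree, so we delete them. The remaining rounded costs and lengths are $O(r/\varepsilon)$ times their respective units.

As in [12], encode these $k+1$ integers in a single weight. Test each of the $(r/\varepsilon)^{O(k)}$ possible totals with the deterministic pseudo-polynomial algorithm of [2], which finds a spanning tree of a given exact weight if there is one. Ties are resolved by trying to delete edges in decreasing order of index.

Only polynomially many stages matter. Nothing is accepted below the least cost. If $\eta>0$, then $V_P(S)/P$ is constant once $P\ge r\max_ec(e)/\eta$. If $\eta=0$, acceptance means $P(1-2\pi(S)/\varepsilon)\ge c(S)$, and the coefficient of $P$ has polynomial encoding length.

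Finally, let $P_f$ be the first stage at which a basis avoiding $f$ is accepted. Agent $f$ is hired exactly when, at some stage $P\le P_f$, the best basis is accepted and contains $f$. For each $P$ this condition is an upper bound on $c(f)$. We obtain it by optimizing separately over the bases with and without $f$. The largest of these bounds is $p_f$. □

Theorem 1.1 follows from Lemmas 2.1, 3.1, 3.2, 3.3, and 3.5. For the overpayment ratio, apply (1.1) to two disjoint feasible bases and note that each hired agent lies outside at least one of them.

## 4. Lower Bounds.

Our instances are paths in which every edge is doubled. The parallel pairs are $\{a_j,b_j\}$ for $0\le j<r$, and a basis contains one edge of each pair. The two bases $\{a_j\}_j$ and $\{b_j\}_j$ will always be feasible. Unspecified lengths are zero. They can be made positive by adding a tiny $\xi$ to every length and $r\xi$ to every budget.

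The next lemma is the pairwise competition argument of [11, 16]. Our task is then to make budgets force this competition.

LEMMA 4.1. *Let $I$ and $J$ be disjoint nonempty sets of edges such that every $\varepsilon$-feasible basis contains $I$ or contains $J$. Then a mechanism as in Theorem 1.2 has ratio $R\ge\frac12\sqrt{|I||J|}$. If it is $\alpha$-approximate and some feasible basis avoids $J$, then $R\ge|I|/(4\alpha)$.*

*Proof.* Fix $\gamma>0$ and a small $\delta>0$. For $e\in I$ and $f\in J$, consider the profile in which $e$ costs $\gamma$, $f$ costs 1, and all other edges cost $\delta$. Let $x_{ef}$ and $y_{ef}$ be the probabilities that $e$ and $f$, respectively, are hired. Then $x_{ef}+y_{ef}\ge1$.

Next consider the profile in which $f$ costs 1 and all other edges cost $\delta$. Here $\beta\le1+2r\delta$. An agent $e\in I$ could report $\gamma$, and by individual rationality she would obtain expected utility at least $(\gamma-\delta)x_{ef}$. By truthfulness her expected payment is at least this much. All expected payments are nonnegative. Arguing in the same way for $J$, we get
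$$(\gamma-\delta)\sum_{e\in I}x_{ef}\le R(1+2r\delta),\qquad(1-\delta)\sum_{f\in J}y_{ef}\le R(\gamma+2r\delta).\tag{4.1}$$
Summing and letting $\delta\to0$ gives $|I||J|\le R(|J|/\gamma+|I|\gamma)$. Letting $\gamma$ tend to $\sqrt{|J|/|I|}$ proves the first claim.

For the second claim take $\gamma=1/(2\alpha)$. In the profile defining $y_{ef}$ we have $OPT\le\gamma+r\delta$. So $y_{ef}\le\frac12+\alpha r\delta$, and $x_{ef}\ge\frac12-\alpha r\delta$. Now apply the first inequality of (4.1) and let $\delta\to0$. □

*Proof of Theorem 1.2.* For $k=1$, set $\ell_1(a_0)=1$ and $\ell_1(b_j)=1/n$ for $1\le j\le n$. Since $1/n>\varepsilon$, an $\varepsilon$-feasible basis containing $a_0$ contains none of $b_1,\dots,b_n$. Lemma 4.1 with $I=\{a_1,\dots,a_n\}$ and $J=\{b_0\}$ gives (ii) and (iii).

For $k\ge2$, let $N=\min\{r,1+\lfloor k/2\rfloor n\}$. Split $\{1,\dots,N-1\}$ into at most $\lfloor k/2\rfloor$ blocks of size at most $n$, and use two budgets per block. In the first, $a_0$ has length 1 and each $b_j$ in the block has length $1/n$. In the second, the roles of $a$ and $b$ are exchanged.

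An $\varepsilon$-feasible basis containing $a_0$ then contains $I=\{a_0,\dots,a_{N-1}\}$. One containing $b_0$ contains $J=\{b_0,\dots,b_{N-1}\}$. Lemma 4.1 gives (i). □

REMARK 4.2. For $k=1$ and $\varepsilon\le1$, the FPTAS `multi` of [12] replaces each length by $\lfloor B'\ell_1(e)\rfloor$, where $B'=\lceil m/\varepsilon\rceil$, and requires their sum to be at most $B'$. Take the one-budget instance above with $n=r-1$, so that $B'>2n$. Even after making lengths positive, $a_0$ receives at least $B'-1$ and each $b_j$ with $j\ge1$ at least 2. So every output contains $I$ or $J$. The proof of Lemma 4.1 applies with $\alpha=(1+\varepsilon)^2$ and gives ratio $\Omega(r)$.

## 5. A Single Strict Budget.

Let $k=1$ and $\ell=\ell_1$. The one-budget instance of Section 4 shows what is needed. One agent who saves a lot of length deserves a high price, but many agents who each save a comparable amount do not. We therefore use two prices that differ by a factor of about $\sqrt r$. The high price is offered only to agents whose saving ranks among the $O(\sqrt r)$ largest.

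### 5.1. Algorithm.

Let $K=\lceil\sqrt r\rceil$ and $q=K+2$. Stages $t$ are again powers of two. At stage $t$, the *cheap* and *expensive* elements are
$$F_t=\{e:c(e)\le t/K\},\qquad H_t=\{e:t/K<c(e)\le t\}.$$
For $e\in F_t\cup H_t$, let $b_t(e)$ be the least $b$ such that $e$ is spanned by the elements of $F_t-e$ of length at most $b$. Put $b_t(e)=\infty$ if there is no such $b$. The *saving* of $e$ is $s_t(e)=b_t(e)-\ell(e)$.

Call stage $t$ *safe* if one of the following holds.

- **(A)** $F_t$ contains a feasible basis.
- **(B)** There are bases $X,Y\subseteq F_t\cup H_t$ with $\ell(X)+\ell(Y)\le2$ and $|(X\cup Y)\cap H_t|+|X\cap Y|\le q$.

Stage $t$ is *safe without $f$* if this can be certified by bases of $M$ that avoid $f$. This condition does not depend on the report of $f$. Algorithm `strict` is given in Figure 2.

> **`strict`**
>
> **T1:** If no feasible basis exists, hire nobody.
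>
> **T2:** For each stage $t$, compute:
> - the greedy set $G_t$ of $F_t$ with respect to $\ell$;
> - a shortest basis $S_t\subseteq F_t\cup H_t$ with at most $q$ expensive elements ($S_t=\emptyset$ if there is none);
> - the *reserve* $d_t$, which is the $3q$-th largest saving of a cheap element, or 0 if fewer than $3q$ cheap elements have positive saving.
>
> Put $U_t=G_t\cup\{e\in S_t\cap H_t:s_t(e)>d_t\}$.
>
> **T3:** Let $\tau(f)$ be the first stage that is safe without $f$ ($\infty$ if there is none). Hire $f$ if and only if $f\in U_t$ for some $t\le\tau(f)$.
>
> FIG. 2. *Algorithm* `strict`.

### 5.2. Analysis.

LEMMA 5.1. *If $f\in U_t$, this remains true when $f$ improves her report. Hence* `strict` *is monotone.*

*Proof.* A member of $G_t$ stays cheap and does not move later in the greedy order, so she stays in $G_t$.

Now let $f\in U_t$ be expensive. If she stays expensive, then $F_t$ and $d_t$ do not change and her saving does not decrease. Also $S_t$ does not change, since all bases containing $f$ become shorter by the same amount.

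If she becomes cheap, her saving remains positive because $d_t\ge0$. So she is not spanned by the other cheap elements of at most her length, and she enters $G_t$.

Finally, $\tau(f)$ is independent of her report, and improving a report preserves the existence of a feasible basis. □

LEMMA 5.2. *If stage $t$ is safe, then $U_t$ contains a feasible basis.*

*Proof.* We drop the subscript $t$. In case (A), $G$ is a feasible basis. In case (B) we first show that
$$\ell(S)\le1-qd.\tag{5.1}$$
If $d=0$, this holds because one of $X,Y$ is feasible and has at most $q$ expensive elements.

Otherwise let $Z$ be a set of $3q$ cheap elements with savings at least $d$, and fix a real number $\delta$ with $0<\delta<d$. Define weights $v(e)=\ell(e)+\delta$ for $e\in Z$ and $v(e)=\ell(e)$ for $e\notin Z$. No $z\in Z$ is spanned by the other cheap elements of length at most $\ell(z)+\delta$. Hence $Z$ is contained in the greedy set of $F$ with respect to $v$.

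Let $X'$ be the greedy set of $F\cup(X\cap H)$ with respect to $v$. It is a basis with at most $q$ expensive elements, and $v(X')\le v(X)$. By (F2) it misses at most $|X\cap H|$ elements of $Z$. Therefore
$$\ell(S)\le\ell(X')\le\ell(X)-\delta\big(|Z\setminus X|-|X\cap H|\big).$$
The same holds for $Y$. Moreover,
$$|Z\setminus X|+|Z\setminus Y|-|X\cap H|-|Y\cap H|\ \ge\ 3q-|X\cap Y|-|(X\cup Y)\cap H|\ \ge\ 2q.$$
Averaging the two bounds gives $\ell(S)\le1-q\delta$ for every $\delta<d$. So $d$ is finite and (5.1) holds.

Each expensive $e\in S\setminus U$ has $s(e)\le d$, so it is spanned by cheap elements of length at most $\ell(e)+d$. Using (F1), replace these expensive elements by such cheap ones, one at a time. There are at most $q$ replacements, so by (5.1) we obtain a feasible basis inside $F\cup(U\cap H)$.

The greedy set of $F\cup(U\cap H)$ with respect to $\ell$ is then a feasible basis too. By (F2) its cheap elements lie in $G$, so it is contained in $U$. □

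For $f\in U_t$, let $p_t(f)$ be the supremum of the costs with which $f$ would remain in $U_t$. Put $p_t(f)=0$ for $f\notin U_t$. By Lemma 5.1, the critical value of a hired agent is $p_f=\sup_{t\le\tau(f)}p_t(f)$.

LEMMA 5.3. *For every stage $t$, we have $p_t(f)\le t$ for all $f$, and $\sum_fp_t(f)\le(K+4q)t$.*

*Proof.* The first claim holds because $U_t\subseteq F_t\cup H_t$. The set $U_t$ has at most $r$ cheap and $q$ expensive members.

Suppose a cheap member $f$ stays in $U_t$ after making herself expensive. This move leaves her own saving unchanged, and it does not decrease the saving of any other cheap element. Her saving must be positive and exceed the new reserve. So, before the move, fewer than $3q$ other cheap elements had saving at least $s_t(f)$.

At most $3q$ cheap elements have this property. The remaining cheap members have $p_t(f)\le t/K$. The sum is thus at most $rt/K+4qt\le(K+4q)t$. □

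LEMMA 5.4. *If $\beta<\infty$, then $\tau(f)<2K\beta$ for all $f$, and $\tau(f)<2\beta$ for all but at most two agents $f$.*

*Proof.* Let $T_1,T_2$ attain $\beta$. One of them avoids $f$, and all its elements are cheap once $t\ge K\beta$. This gives the first claim by (A).

Let $t$ be the least stage with $t\ge\beta$. Then $T_1\cup T_2\subseteq F_t\cup H_t$, and fewer than $K$ of these elements are expensive. If $f\notin T_1\cup T_2$, the pair $T_1,T_2$ certifies (B) without $f$.

For each $f\in T_1$, choose by (F3) an element $g(f)\in T_2$ such that $T_1-f+g(f)$ and $T_2-g(f)+f$ are bases. Let $f^*\in T_1$ maximize $\ell(g(f))-\ell(f)$. For $f\in T_1-f^*$ put
$$X=T_1-f+g(f),\qquad Y=T_2-g(f^*)+f^*.$$
Both bases avoid $f$. By the choice of $f^*$, $\ell(X)+\ell(Y)\le\ell(T_1)+\ell(T_2)\le2$. Also $X\cap Y\subseteq\{g(f),f^*\}$, so (B) holds without $f$.

Thus $T_1$ contains at most one exceptional agent, and by symmetry so does $T_2$. □

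LEMMA 5.5. *Algorithm* `strict`*, including its payments, runs in polynomial time.*

*Proof.* The set $U_t$ is empty for $t<\min_ec(e)$. Neither $U_t$ nor safety changes once $t\ge K\max_ec(e)$. So polynomially many stages suffice. Savings and $G_t$ are computed greedily, and $S_t$ by (F4).

To test (B), take two parallel copies of each element of $F_t\cup H_t$, and mark all copies except the first copy of each cheap element. We look for a shortest set of size $2r$ that splits into two independent sets and has at most $q$ marked copies. This is a matroid intersection problem, and (F4) applies.

Finally, $U_t$ depends on $c(f)$ only through membership of $f$ in $F_t$ or $H_t$. So $p_t(f)\in\{0,t/K,t\}$, and it can be found by testing both cases. □

*Proof of Theorem 1.3.* Truthfulness follows from Lemmas 2.1 and 5.1, and efficiency from Lemma 5.5.

If a feasible basis exists, then some stage is safe. Let $\tau$ be the first one. Since $\tau\le\tau(f)$ for all $f$, the whole set $U_\tau$ is hired. By Lemma 5.2 it contains a feasible basis.

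By Lemmas 5.3 and 5.4, the at most two exceptional agents receive at most $4K\beta$ together. All the others receive in total at most
$$\sum_{t<2\beta}(K+4q)t\le4\beta(5K+8).$$
The total payment is therefore at most $(24K+32)\beta$. □
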